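\documentclass[10pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lm}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{rmk}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\D}{\mathcal D}
\newcommand{\G}{\mathcal G}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title[Stochastic cascade systems with measurable couplings]{Backward Stochastic Parabolic Cascades Coupled on a Measurable Set: Null Controllability for Close Principal Parts and Its Failure in General}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study a cascade system of $n$ backward stochastic parabolic equations with Lipschitz principal coefficients, bounded adapted lower order coefficients and one control. Each subdiagonal coupling is assumed to keep a fixed sign, away from zero, only on a common deterministic subset of positive measure of the control set. We prove null controllability when the principal parts are close to each other on this subset. If the control set is open, the first principal part is unrestricted, so no closeness is needed for two equations. In general closeness cannot be dropped: we construct an uncontrollable deterministic cascade of six equations in dimension three. It comes from a weakly coupled elliptic system with a nontrivial solution that vanishes on a set of positive measure. We also show that, for a random coupling $a$, neither $a>0$ nor $|a|=1$ is sufficient.
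\end{abstract}
\maketitle
\noindent\textbf{Keywords:} Null controllability, Stochastic parabolic systems, Measurable sets, Carleman estimates, Unique continuation.

\section{Introduction and main results}
Fix $T>0$ and a complete probability space $(\Omega,\mathcal F,\mathbb P)$ carrying a real Brownian motion $W$, with augmented natural filtration $\{\mathcal F_t\}$. A subscript $\mathcal F$ on a function space indicates adapted processes. Let $G\subset\R^N$ be a bounded connected $C^2$ domain, let $Q=(0,T)\times G$, and let $\D\subset Q$ be measurable. For a subset $S$ of space or of space-time, $|S|$ is its Lebesgue measure and
\[
\|z\|_S^2=\E\int_S|z|^2 .
\]

We consider the system
\begin{equation}\label{sys}
\begin{cases}
dy_i+L_iy_i\,dt=\Big[\displaystyle\sum_{j=1}^n(a_{ij}y_j+C_{ij}\cdot\nabla y_j+b_{ij}Y_j)+\delta_{i1}\chi_\D u\Big]dt+Y_i\,dW&\text{in }Q,\\
y_i=0\ \text{ on }(0,T)\times\partial G,\qquad y_i(T)=y_i^T,\qquad 1\le i\le n,
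\end{cases}
\end{equation}
where $L_i=\nabla\cdot(\beta^i\nabla\,)$. The symmetric matrices $\beta^i$ have entries in $L^\infty_{\mathcal F}(\Omega;C^1([0,T];W^{1,\infty}(G)))$ and satisfy $\Lambda^{-1}I\le\beta^i\le\Lambda I$. The coefficients $a_{ij},C_{ij},b_{ij}$ are bounded and adapted, and they have the cascade structure
\[
a_{ij}=0\quad(i>j+1),\qquad C_{ij}=0,\quad b_{ij}=0\quad(i>j).
\]
System \eqref{sys} is \emph{null controllable} if for every $y^T\in L^2_{\mathcal F_T}(\Omega;L^2(G;\R^n))$ some $u\in L^2_{\mathcal F}(0,T;L^2(G))$ gives $y(0)=0$.

Boulite, Elgrou and Maniar \cite{BEM} proved null controllability when $\D$ contains an open cylinder $(0,T)\times\widetilde G_0$ on which each coupling $a_{i,i-1}$ has a fixed sign and stays away from zero. In \cite[Remark 1.3]{BEM} they ask whether it is enough to have, on such a cylinder,
\begin{equation}\label{ab}
\text{(a)}\quad a_{i,i-1}\neq0,\qquad\text{or}\qquad\text{(b)}\quad|a_{i,i-1}|\ge a_0>0 .
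\end{equation}
The couplings are only measurable, so their sign may change in every open set. This leads to the following assumption.

\medskip
\noindent\textbf{(H)} \emph{There are a measurable set $E\subset\D$ with $|E|>0$ and a number $a_0>0$ such that, for each $2\le i\le n$, either $a_{i,i-1}\ge a_0$ a.e.\ on $\Omega\times E$ or $a_{i,i-1}\le-a_0$ a.e.\ on $\Omega\times E$.}
\medskip

On an open cylinder, the relation between the operators $L_i$ plays no role. Our two main results show that on a measurable set it does.

\begin{thm}\label{main}
There is $\eps_0=\eps_0(N,\Lambda)>0$ with the following property. Assume \textup{(H)} and one of the conditions
\begin{enumerate}
\item[(i)] $|\beta^i-\beta^j|\le\eps_0$ on $\Omega\times E$ for $1\le i,j\le n$;
\item[(ii)] $\D$ is open, and $|\beta^i-\beta^j|\le\eps_0$ on $\Omega\times E$ for $2\le i,j\le n$.
\end{enumerate}
Then \eqref{sys} is null controllable, with $\|u\|_Q\le C\|y^T\|_G$ for a constant $C$ independent of $y^T$.
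\end{thm}

\begin{thm}\label{counter}
There are a smooth bounded domain $G\subset\R^3$, a compact set $E_0\subset G$ with $|E_0|>0$, and a cascade system \eqref{sys} with $n=6$ such that:
\begin{enumerate}
\item[(1)] the coefficients are deterministic and independent of time, the $\beta^i$ are smooth, and $C_{ij}=0$, $b_{ij}=0$;
\item[(2)] $a_{i,i-1}=1$ on $E_0$ for $2\le i\le6$;
\item[(3)] for every $T>0$, the system with $\D=Q$ is neither null nor approximately controllable.
\end{enumerate}
\end{thm}

The proof of Theorem \ref{counter} constructs a nontrivial solution of an elliptic system $|L_iz_i|\le C|z|$ that vanishes on a set of positive measure. So unique continuation from such sets fails for weakly coupled systems with different principal parts.

A deterministic function that is nonzero on a set of positive measure has a fixed sign, and stays away from zero, on a smaller such set. Theorem \ref{main} therefore gives the following.

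\begin{cor}\label{cor}
Suppose that the couplings $a_{i,i-1}$ are deterministic and that their product is nonzero on a set $E\subset\D$ of positive measure. If \textup{(i)} or \textup{(ii)} holds, then \eqref{sys} is null controllable. In particular, if $n=2$ and $a_{21}$ is deterministic, each condition in \eqref{ab} is sufficient, for arbitrary $L_1$ and $L_2$.
\end{cor}

All other coefficients in the corollary may be random. For random couplings, the answer to both questions in \eqref{ab} is negative.

\begin{thm}\label{random}
Let $n=2$, $L_1=L_2=\Delta$ and $\D=(0,T)\times G_0$, where $G_0\Subset G$ is open and nonempty. There are bounded adapted $a_{21}$ and $a_{22}$, with $|a_{21}|\equiv1$ and all other lower order coefficients zero, for which \eqref{sys} is not null controllable. The same holds with $0<a_{21}\le1$ in place of $|a_{21}|\equiv1$.
\end{thm}

For deterministic cascades, the sign condition on an open cylinder is that of Gonz\'alez-Burgos and de Teresa \cite{GT}. Regular couplings can also be treated by algebraic methods \cite{DL}. Backward stochastic cascades were studied under the sign condition in \cite{LL,F1,BEM}, and Fadili \cite{F2} found a rank criterion for constant couplings and a common diffusion.

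Observability from measurable sets was first obtained through analyticity \cite{AEWZ,EMZ}. For systems with constant coefficients, see \cite{FWYZ,CL}. The result closest to Theorem \ref{main} is that of Wang and Zhang \cite{WZ}, on the scalar deterministic heat equation with a bounded potential; see also \cite{Z} for one dimension. The papers \cite{LuW,LW} control a forward stochastic equation from a measurable set when the coefficients are analytic in space. The problem for the backward equation is left aside in \cite[Remarks 2.8 and 2.10]{LW}. On bounded domains it is the case $n=1$ of Theorem \ref{main}, which needs no analyticity.

The adjoint of \eqref{sys} is
\begin{equation}\label{adj}
dz_i-L_iz_i\,dt=\Big[\sum_{j\le i}\big(\nabla\cdot(C_{ji}z_j)-a_{ji}z_j\big)-a_{i+1,i}z_{i+1}\Big]dt-\sum_{j\le i}b_{ji}z_j\,dW,
\end{equation}
with $z_{n+1}=0$, Dirichlet conditions and $z(0)=z^0\in L^2(G;\R^n)$. Both systems are well posed (see \cite{BEM}), and It\^o's formula gives
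\begin{equation}\label{dual}
\E\int_Gy^T\cdot z(T)\,dx-\int_Gy(0)\cdot z^0\,dx=\E\int_\D uz_1\,dx\,dt .
\end{equation}
Theorem \ref{main} thus reduces to an observability inequality.

\begin{prop}\label{obs}
Under the assumptions of Theorem \ref{main}, the solutions of \eqref{adj} satisfy $\|z(T)\|_G\le C\|z_1\|_\D$.
\end{prop}

The main tool is a local lower bound for adapted weak solutions of
\begin{equation}\label{loc}
dz_i-L_iz_i\,dt=(f_i+\nabla\cdot F_i)\,dt+g_i\,dW,\qquad|f|+|F|+|g|\le M|z|.
\end{equation}
On a cylinder $I\times B$, solutions are taken in $L^2(\Omega;C(I;L^2(B))\cap L^2(I;H^1(B)))$, with no boundary condition.

\begin{thm}\label{lower}
There are positive constants $\eps_0,c_*,C_*,K_*,\lambda_*$ depending only on $N$ and $\Lambda$, and $R_0\in(0,1]$ depending also on $M$ and on the Lipschitz constants of the $\beta^i$, such that the following holds. Let $R\le R_0$, $\lambda\ge\lambda_*$ and $\tau=R^2/\lambda$. Let $z$ solve \eqref{loc} on $[\bar t-2\tau,\bar t]\times B_{K_*R}(\bar x)$, and let $|\beta^i-\beta^j|\le2\eps_0$ there for all $i,j$. Assume
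\begin{equation}\label{ratio}
\sup_{\bar t-2\tau\le t\le\bar t}\|z(t)\|^2_{B_{K_*R}(\bar x)}\le e^{c_*\lambda}\|z(\bar t)\|^2_{B_R(\bar x)} .
\end{equation}
Let $\mathsf Q$ be the cube of side $R$ centered at $\bar x$. Then, for each $r\in(0,R]$, the inequality
\begin{equation}\label{low}
\|z(t)\|^2_{B_r(x)}\ge e^{-C_*\lambda}(r/R)^{C_*}\|z(\bar t)\|^2_{B_R(\bar x)}
\end{equation}
holds on at least three quarters of $[\bar t-\tau,\bar t]\times\mathsf Q$.
\end{thm}

\begin{rmk}
Strong unique continuation can fail when different principal parts are combined (compare \cite{Al}), so we cannot rely on a doubling inequality valid at all scales. We prove one over a fixed finite range of scales, following the scheme of \cite{EFV} with Gaussian weights as in \cite{EF}. Over this range the doubling index may increase at some points, but we show that its mean decreases. Lowering the index on subcubes is an idea of Logunov and Malinnikova \cite{LM}. Carleman estimates with bounded noise coefficients were obtained by duality in \cite{Liu}; we use a direct splitting. The final telescoping argument comes from \cite{Mi,PW}.
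\end{rmk}

\begin{rmk}
In the proof of Theorem \ref{counter}, exact solutions are cut off where others dominate, as in the classical counterexamples \cite{Al,Me}. Modifying a profile on finer and finer scales, as in convex integration, and realizing it by wave packets with random phases are also known devices. The new step is Lemma \ref{refine}.
\end{rmk}

Section \ref{s2} proves Theorem \ref{lower}, and Section \ref{s3} proves Proposition \ref{obs} and Theorem \ref{main}. The counterexamples are built in Sections \ref{s4} and \ref{s5}.

\section{Carleman and doubling estimates: Proof of Theorem \ref{lower}}\label{s2}
In this section $z$ solves \eqref{loc}. A constant is \emph{structural} if it depends only on $N$ and $\Lambda$. For $p=(t,x)$ we put $Q_r(p)=(t-r^2,t)\times B_r(x)$. A parabolic rescaling from size $R\le1$ to size $1$ preserves the form of \eqref{loc}. It multiplies $M$ and the Lipschitz constants of the $\beta^i$ by at most $R$.

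\subsection{Energy estimates}
\begin{lm}\label{energy}
\textup{(a)} If $r\le\min(1,1/M)$ and $0<t_2-t_1\le r^2$, then, with structural $C$ and $c_0\in(0,1]$,
\begin{equation}\label{gaf}
\|z(t_2)\|^2_{B_r}\le C\|z(t_1)\|^2_{B_{2r}}+Ce^{-c_0r^2/(t_2-t_1)}\sup_{t_1\le t\le t_2}\|z(t)\|^2_{B_{2r}} .
\end{equation}
\textup{(b)} With $C=C(N,\Lambda,M)$, and for every measurable $S\subset Q_{3/2}$,
\[
\sup_{-9/4\le t\le0}\|z(t)\|^2_{B_{3/2}}+\|\nabla z\|^2_{Q_{3/2}}\le C\|z\|^2_{Q_2},\qquad\|z\|_S^2\le C|S|^{\frac2{N+2}}\|z\|^2_{Q_2}.
\]
\end{lm}
\begin{proof}
For a Lipschitz function $\zeta$ with compact support in $x$, It\^o's formula and Young's inequality give
\[
\frac d{dt}\E\int\zeta^2|z|^2+\frac1\Lambda\E\int\zeta^2|\nabla z|^2\le\E\int\big(\partial_t\zeta^2+C|\nabla\zeta|^2+C(1+M^2)\zeta^2\big)|z|^2 .
\]
For (a), put $V=r/(4(t_2-t_1))$ and $d=(|x|-r-V(t_2-t))_+$. Take $\zeta=\chi e^{-Vd/C}$, where $\chi\in C_c^\infty(B_{2r})$ is a standard cutoff equal to $1$ on $B_{3r/2}$. The time derivative of the exponential cancels the contribution of its gradient. Since $d\ge r/4$ where $\nabla\chi\ne0$, Gronwall's lemma gives \eqref{gaf}.

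An ordinary cutoff gives the first estimate in (b). It bounds $(\E|z|^2)^{1/2}$ in $L^\infty_tL^2_x\cap L^2_tH^1_x$, hence in $L^{2(N+2)/N}(Q_{3/2})$. H\"older's inequality gives the second estimate.
\end{proof}

\subsection{A Carleman estimate that is stable under perturbation}
Let $0<\sigma\le a\le1/2$, $\alpha\ge1$ and $t_*=(a-1)/\alpha$, where time has been translated. Let $\beta_*$ be an $\mathcal F_{t_*}$-measurable symmetric matrix with $\Lambda^{-1}I\le\beta_*\le\Lambda I$. Set
\[
s=a-\alpha t,\qquad\phi=s-2\log s-\frac{\beta_*^{-1}x\cdot x}{8s},\qquad\theta=e^{2\alpha\phi}.
\]

\begin{lm}\label{carl}
There are positive $\eps,\alpha_0,C$, depending only on $N,\Lambda,\sigma$, with the following property. Let $\alpha\ge\alpha_0$ and $L=\nabla\cdot(\beta\nabla\,)$, where $\beta$ is symmetric, adapted, and satisfies $|\beta-\beta_*|+|\nabla\beta|+|\partial_t\beta|\le\eps$ on $[t_*,0]\times B_1$. Let
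\[
du-Lu\,dt=(f+\nabla\cdot F)\,dt+g\,dW
\]
there, with square integrable adapted sources. Suppose that $u,f,F,g$ vanish for $|x|\ge3/4$ and for $t$ near $t_*$. Then
\begin{equation}\label{car}
\alpha\,\E\iint\theta u^2\,dx\,dt\le C\mathcal E,\qquad\mathcal E:=\E\iint\theta(f^2+|F|^2+g^2)\,dx\,dt+\E\int\theta u^2\,dx\Big|_{t=0}.
\end{equation}
\end{lm}
\begin{proof}
\emph{Step 1.} We first prove, for each sample point, that
\begin{equation}\label{det}
\alpha^3\iint\theta U^2\le C\iint\theta\,|(\partial_t-L)U|^2
\end{equation}
for $U\in H^1_tL^2_x\cap L^2_tH^2_x$ compactly supported in $\{a/2<s<1,\ |x|<1\}$. Here $\beta(t)=\beta(0)$ for $t>0$. By a linear change of $x$ we may take $\beta_*=I$. With $v=e^{\alpha\phi}U$,
\[
e^{\alpha\phi}(L-\partial_t)U=\mathcal Sv+\alpha\mathcal Av+O(\alpha)v,\qquad\mathcal Sv=Lv+\alpha^2qv,\qquad\mathcal Av=v_s+\frac{\beta x\cdot\nabla v}{2s}+\frac{Nv}{4s}.
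\]
The function $q=\beta\nabla\phi\cdot\nabla\phi-\phi_s$ differs from $q_0=2/s-1-|x|^2/(16s^2)$ by $O(\eps)$ in Lipschitz norm. Integrate by parts in $(s,x)$. Up to errors $O(\eps)\iint(|\nabla v|^2+\alpha^2v^2)$,
\begin{align*}
2\iint s\,\mathcal Sv\,v_s&=\iint|\nabla v|^2-\alpha^2\iint(sq_0)_s\,v^2,\\
\iint\mathcal Sv\,(\beta x\cdot\nabla v)&=\frac{N-2}2\iint|\nabla v|^2-\frac{\alpha^2}2\iint(Nq_0+x\cdot\nabla q_0)v^2,\\
\frac N2\iint v\,\mathcal Sv&=-\frac N2\iint|\nabla v|^2+\frac N2\alpha^2\iint q_0v^2 .
\end{align*}
Since $(sq_0)_s+\frac12x\cdot\nabla q_0=-1$, their sum is $2\iint s\,\mathcal Sv\,\mathcal Av=\alpha^2\iint v^2$, up to the same errors. Testing $\mathcal Sv$ against $v$ gives $\iint|\nabla v|^2\le C\iint(\alpha^2v^2+\alpha^{-2}|\mathcal Sv|^2)$. Thus, for small $\eps$,
\[
\iint s|\mathcal Sv+\alpha\mathcal Av|^2\ge\tfrac12\alpha^3\iint v^2 .
\]
For large $\alpha$ the term $O(\alpha)v$ is absorbed, and \eqref{det} follows.

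\emph{Step 2.} Let $\kappa=C'\alpha^2$ with $C'$ large. On $[t_*,0]\times B_1$ solve
\[
dw-Lw\,dt+\kappa w\,dt=(f+\nabla\cdot F)\,dt+g\,dW
\]
with zero initial and Dirichlet data. Then $v=u-w$ satisfies $(\partial_t-L)v=\kappa w$ pathwise. Continue $v$ to $0\le t\le a/(2\alpha)$ by solving $(\partial_t-L)v=-\kappa v$ with Dirichlet conditions. Since $|\partial_t\log\theta|+|\nabla\log\theta|^2\le C\alpha^2$, the energy inequality with the adapted weight $\theta$, applied first to $w$ and then to $v$, gives
\[
\E\int\theta w^2\Big|_{t=0}+\E\iint_{t<0}\theta(\alpha^2w^2+|\nabla w|^2)+\E\iint_{t>0}\theta(\alpha^2v^2+|\nabla v|^2)\le C\mathcal E .
\]
Let $\zeta=\zeta_1(s)\zeta_2(x)$ be a cutoff, with $\zeta_1=1$ for $s\ge a$, $\zeta_1=0$ near $a/2$, and $\zeta_2\in C_c^\infty(B_1)$ equal to $1$ on $B_{3/4}$. By interior regularity, \eqref{det} applies to $\zeta v$. For $t<0$ we have $v=-w$ wherever $\zeta\neq1$. Hence $\alpha^3\E\iint\theta\zeta^2v^2\le C\alpha^2\mathcal E$. Finally, $u=\zeta v+\zeta w$ for $t\le0$.
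\end{proof}

\subsection{Doubling over a finite range of scales}
For $p=(t,x)$ define
\[
\mathcal B_\lambda(p,r)=[t-r^2/\lambda,t]\times B_r(x),\qquad h(p,r)=\|z(t)\|^2_{B_r(x)},\qquad m(p,r,\lambda)=\sup_{t-r^2/\lambda\le t'\le t}\|z(t')\|^2_{B_r(x)},
\]
and let $\G(\lambda,R)=\{p:\ m(p,R,\lambda)\le e^\lambda h(p,R/K)\}$, with $K$ as in the next lemma.

\begin{lm}\label{doubling}
There are structural integers $K\ge4$ and $C_1\ge1/c_0$ such that, for every $\vartheta\in(0,1)$, the following holds with suitable $\eps_0,\lambda_0$ depending on $N,\Lambda,\vartheta$, and with $R_0$ small. If $R\le R_0$, $\lambda\ge\lambda_0$, $p\in\G(\lambda,R)$ and $|\beta^i-\beta^j|\le2\eps_0$ on $\mathcal B_\lambda(p,R)$, then
\begin{equation}\label{dbl}
m(p,\rho,C_1\lambda)\le(2\rho/r)^{C_1\lambda}h(p,r)\qquad\text{for }\vartheta R\le r\le\rho\le R .
\end{equation}
In particular, with $C_2=2KC_1$,
\begin{equation}\label{down}
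p\in\G(C_2\lambda,\rho)\qquad\text{for }K\vartheta R\le\rho\le R .
\end{equation}
\end{lm}
It is essential below that $K$ and $C_1$ do not depend on $\vartheta$.
\begin{proof}
Rescale to $p=0$ and $R=1$, so that $M\le1$ and the Lipschitz constants are small. If $h(p,1/K)=0$, there is nothing to prove. Otherwise normalize $h(p,1/K)=1$. Put $\alpha=4\lambda/c_0$ and $a=r^2/\ell^2$, where $\ell\ge K$ is a structural constant chosen in Step 3.

For small $\eps_0$ and $R_0$, Lemma \ref{carl} applies to all the $L_i$, with $\sigma=\vartheta^2/\ell^2$ and the same matrix $\beta_*=\beta^1(t_*,0)$. Take $\lambda_0$ so large that the constants depending on $\sigma$, multiplied by the fixed powers of $\alpha$ that occur, are at most $2^\alpha$. All constants written below are then structural.

\emph{Step 1.} Let $u=\chi(x)\eta(s)z$. Here $\chi\in C_c^\infty(B_{3/4})$ equals $1$ on $B_{1/2}$, and $\eta$ equals $1$ for $s\le1/2$ and $0$ near $s=1$. We have
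\[
L_i(\chi z_i)=\chi L_iz_i+2\nabla\cdot(z_i\beta^i\nabla\chi)-z_iL_i\chi .
\]
So the sources of $u$ are bounded by $|u|+C\alpha|z|\chi_S$, where $S=\{|x|\ge1/2\}\cup\{s\ge1/2\}$. On $S$ we have $\theta\le C^\alpha$. Summing \eqref{car} over the components and absorbing $|u|$, we get, with some $C_3\ge e$,
\[
X:=\E\iint\theta|u|^2\,dx\,ds\le C_3^\alpha+2^\alpha\,\E\int\theta|u|^2\,dx\Big|_{t=0}.
\]
For $K^{-2}\le s\le2K^{-2}$, \eqref{gaf} gives $1\le C\|z(t)\|^2_{B_{2/K}}+Ce^{-\lambda}$. For these $s$ and for $|x|\le2/K$, we have $u=z$ and $\theta\ge(K^8e^{-\Lambda}/16)^\alpha$. Fix $K$ so large that this forces $X\ge2C_3^\alpha$. Then
\begin{equation}\label{star}
e^\lambda\le X\le(Ca^{-4})^\alpha H,\qquad H:=\E\int_{B_1}e^{-\alpha|x|^2/(4\Lambda a)}|z(0,x)|^2dx .
\end{equation}

\emph{Step 2.} Let $A\ge1$ be a large structural constant and put $\mathsf m(\rho)=m(p,\rho,A\alpha)$. Let $\sqrt a\le\rho\le1/4$. If $\rho^2/(A\alpha)\le-t\le2\rho^2/(A\alpha)$, then $\rho^2/A\le s\le3\rho^2$. For these times, $u=z$ and $\theta\ge(e^{-\Lambda A}(3\rho^2)^{-4})^\alpha$ on $B_{2\rho}$. By \eqref{star}, one of these times satisfies $\|z(t)\|^2_{B_{2\rho}}\le(C_A\rho^8a^{-4})^\alpha H$. Applying \eqref{gaf} from that time gives
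\[
\mathsf m(\rho)\le C(C_A\rho^8a^{-4})^\alpha H+Ce^{-c_0A\alpha/2}\,\mathsf m(2\rho).
\]
For $1/4\le\rho\le1$, we have $\mathsf m(\rho)\le e^\lambda\le(C\rho^8a^{-4})^\alpha H$ by \eqref{star}. Choose $A$ so that $Ce^{-c_0A\alpha/2}2^{8\alpha}\le1/2$. Taking the supremum of $\rho^{-8\alpha}\mathsf m(\rho)$, we obtain
\begin{equation}\label{growth}
\mathsf m(\rho)\le(C_4\rho^8a^{-4})^\alpha H\qquad(\sqrt a\le\rho\le1).
\end{equation}

\emph{Step 3.} Split $B_1\setminus B_r$ into dyadic annuli. Since $r=\ell\sqrt a$, \eqref{growth} gives
\[
H\le h(p,r)+H\sum_{j\ge0}\Big(C_4(2^{j+1}\ell)^8e^{-4^j\ell^2/(4\Lambda)}\Big)^\alpha .
\]
For a large structural $\ell$ the sum is at most $1/2$, so $H\le2h(p,r)$. Now \eqref{growth} yields \eqref{dbl}.
\end{proof}

\subsection{Proof of Theorem \ref{lower}}
A \emph{cell} of size $R$ and label $\lambda$ is the product of an interval of length $R^2/\lambda$ and a cube of side $R$. It is \emph{good} if $\lambda\ge\lambda_0$ and the cell lies in $\G(\lambda,R)$.

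\begin{lm}\label{subdiv}
There is a structural $\varrho\in(0,1)$ with the following property. Fix $\vartheta\le\varrho/K$, and assume the closeness condition of Lemma \ref{doubling}, with $\lambda_0$ large. Then every good cell of size $R\le R_0$ and label $\lambda$ can be partitioned into good cells of size $\varrho R$ whose mean label is at most $\frac34\lambda+2C_2^2\lambda_0$.
\end{lm}
\begin{proof}
The number $1/\varrho$ will be an integer. By \eqref{down}, the label $C_2\lambda$ is always admissible. This settles the case $\lambda<2C_2\lambda_0$. Assume $\lambda\ge2C_2\lambda_0$ and put $\nu=\lambda/(4C_2)$.

\emph{Step 1.} We claim that there is a structural $\delta\in(0,1/(3K))$ with the following property. If $p\in\G(\lambda,R)$, $\rho\le R$ and $r=\delta\rho\ge\vartheta R$, then $\mathcal B_\lambda(p,\rho)$ contains a box
\begin{equation}\label{box}
\mathcal B_\lambda(p',r)\subset\G(2\nu,3Kr).
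\end{equation}
Start from $p_0=p$, and stop at $p_k$ if $m(p_k,4Kr,\nu)\le e^\nu h(p_k,r)$. Otherwise cover the ball of radius $4Kr$ by a structural number of balls of radius $r$. This gives $p_{k+1}\in\mathcal B_\nu(p_k,4Kr)$ with $h(p_{k+1},r)>e^{\nu/2}h(p_k,r)$.

There is a structural $c>0$ such that $\mathcal B_\nu(p_k,5Kr)\subset\mathcal B_{C_1\lambda}(p,\rho)$ as long as $k+1\le c/\delta$. For such $k\ge1$, \eqref{dbl} gives
\[
e^{k\nu/2}h(p,r)<h(p_k,r)\le(2/\delta)^{C_1\lambda}h(p,r).
\]
Hence $k<8C_1C_2\log(2/\delta)$. For small $\delta$, the sequence therefore stops at some $p'$ before it leaves the box.

Let $p''\in\mathcal B_\lambda(p',r)$. By \eqref{gaf},
\[
h(p',r)\le Ch(p'',3r)+Ce^{\nu-c_0\lambda}h(p',r),
\]
and the last term is absorbed because $\nu\le c_0\lambda/2$. Thus
\[
m(p'',3Kr,2\nu)\le m(p',4Kr,\nu)\le e^{2\nu}h(p'',3r),
\]
which proves \eqref{box}.

\emph{Step 2.} Let $b$ be a large structural integer. Divide the cell into $b^{N+2}$ cells of size $R/b$ and label $\lambda$, and iterate this division to depth $k$. Choose $k$ so that $(1-b^{-N-2})^k\le1/(4C_2)$, and put $\varrho=b^{-k}/2$.

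A cell of depth $j<k$ contains $\mathcal B_\lambda(p,b^{-j}R/2)$, where $p$ is the center of its top face. By Step 1, if $b$ is large, one of its children lies in a box \eqref{box}. By \eqref{down}, that child lies in $\G(\lambda/2,\varrho R)$. So the cells of depth $k$ lie in $\G(\lambda/2,\varrho R)$, except for a proportion at most $1/(4C_2)$.

Divide the non-exceptional cells into cells of size $\varrho R$ and label $\lambda/2$. Divide the others into cells of size $\varrho R$ and label $C_2\lambda$. The mean label is at most $\lambda/2+\lambda/4$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
Put $K_1=K(N+2)$, $K_*=2K_1$, $c_*=c_0/2$ and $\vartheta=\varrho/(KK_1)$. This fixes $\eps_0$ and $\lambda_0$ as structural constants. Write $h_0=\|z(\bar t)\|^2_{B_R(\bar x)}$ and $\mathcal C=[\bar t-\tau,\bar t]\times\mathsf Q$.

By \eqref{gaf} and \eqref{ratio}, $\|z(t)\|^2_{B_{2R}(\bar x)}\ge ch_0$ for $\bar t-\tau\le t\le\bar t$. Hence $\mathcal C\subset\G(K_1^2\lambda,K_1R)$. By Lemma \ref{doubling}, $h(p,R)\ge e^{-C\lambda}h_0$ on $\mathcal C$, and $\mathcal C$ is a union of good cells of size $R$ and label $C_2K_1^2\lambda$.

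Apply Lemma \ref{subdiv} repeatedly. All the boxes involved stay in the given cylinder. Let $\Lambda_j(p)$ be the label of the cell of size $\varrho^jR$ that contains $p$. The mean of $\Lambda_j$ over $\mathcal C$ is at most $C(3/4)^j\lambda+C$. By Markov's inequality, $\sum_{j<J}\Lambda_j(p)\le C(\lambda+J)$ on three quarters of $\mathcal C$. At those points \eqref{dbl} gives
\[
h(p,R)\le(2/\varrho)^{C_1\sum_{j<J}\Lambda_j(p)}h(p,\varrho^JR)\le e^{C(\lambda+J)}h(p,\varrho^JR).
\]
Taking the least $J$ with $\varrho^JR\le r$ proves \eqref{low}.
\end{proof}

\section{Null controllability result: Proof of Theorem \ref{main}}\label{s3}
Now $z$ solves \eqref{adj} and (H) holds. We first show that near a density point of $E$, the values of $z_1$ on $E$ bound all components, up to an error of arbitrarily high order.

\begin{lm}\label{decay}
For every $P\ge1$ there are $\eta,C>0$ such that the following holds. Suppose that $R\le1$, $Q_R(p)\subset Q$, and $|Q_r(p)\setminus E|\le\eta r^{N+2}$ for all $r\le R$. Then
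\[
h(p,r)\le Cr^{-4n}\Big[(r/R)^P\|z\|^2_{Q_R(p)}+\|z_1\|^2_{E\cap Q_R(p)}\Big]\qquad(0<r\le R/2).
\]
\end{lm}
\begin{proof}
Rescale $Q_r(p)$ to $Q_1$ and put $w_i=r^{2(i-1)}z_i$. Then $w$ solves a system of the form \eqref{adj}. The couplings keep their values, and the other lower order coefficients are multiplied by positive powers of $r$. We still write $E$ for the rescaled set.

Consider any sequence of such rescaled systems and solutions with
\[
\|w\|_{Q_2}=1,\qquad|Q_2\setminus E|\to0,\qquad\|w_1\|_{E\cap Q_2}\to0 .
\]
We claim that $\|w_i\|_{Q_{3/2}}\to0$ for every $i$. By Lemma \ref{energy}(b), $\|\nabla w\|_{Q_{3/2}}$ is bounded and $\|w\|_{Q_{3/2}\setminus E}\to0$. This proves the claim for $i=1$.

Assume the claim for $w_1,\dots,w_i$, and let $\xi\in C_c^\infty(Q_{3/2})$ with $0\le\xi\le1$. Apply It\^o's formula to $\int\xi w_i^2$. Apart from the dissipation, every term is the product of a bounded factor and some $w_j$ with $j\le i$. So $\nabla w_i\to0$ in mean square on compact subsets of $Q_{3/2}$.

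Next, as in \cite{GT,BEM}, apply It\^o's formula to $\int\xi w_iw_{i+1}$. Apart from $\E\iint\xi a_{i+1,i}w_{i+1}^2$, every term is the product of a bounded factor and either $\nabla w_i$ or some $w_j$ with $j\le i$. This includes the covariation, since the noise in equation $i$ involves only $w_1,\dots,w_i$. Therefore
\[
a_0\,\E\iint_E\xi w_{i+1}^2\le o(1)+C\|w\|^2_{Q_{3/2}\setminus E}\to0 .
\]
The set $Q_{3/2}\cap\{\xi\ne1\}$ can have arbitrarily small measure. So Lemma \ref{energy}(b) gives the claim for $i+1$.

Arguing by contradiction, we deduce that for small $\eta$
\[
\|w\|^2_{Q_1}\le2^{-P}\|w\|^2_{Q_2}+C\|w_1\|^2_{E\cap Q_2}.
\]
Thus $\mathsf N(r)=\sum_ir^{4(i-1)}\|z_i\|^2_{Q_r(p)}$ satisfies $\mathsf N(r)\le2^{-P}\mathsf N(2r)+C\|z_1\|^2_{E\cap Q_R(p)}$. Iterate this inequality, and use the bound $h(p,r)\le Cr^{-2}\|z\|^2_{Q_{2r}(p)}$ from Lemma \ref{energy}(b).
\end{proof}

We also need the global Carleman estimate stated in \cite[Theorem 2.1]{BEM}. Let $B\Subset G$ be a ball, $\ell=t_2-t_1\le1$ and $\gamma=1/((t-t_1)(t_2-t))$. There is a positive function $\varphi\in C(\overline G)$ such that, for $\lambda\ge C\ell$ and $\Theta=e^{-2\lambda\gamma\varphi}$, solutions of \eqref{loc} with Dirichlet conditions satisfy
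\[
\E\int_{t_1}^{t_2}\!\!\int_G\Theta(\lambda\gamma)^3z_i^2\le C\,\E\int_{t_1}^{t_2}\!\!\int_B\Theta(\lambda\gamma)^3z_i^2+C\,\E\int_{t_1}^{t_2}\!\!\int_G\Theta\big(f_i^2+(\lambda\gamma)^2(|F_i|^2+g_i^2)\big).
\]
It is stated there for $t_1=0$; in general one applies it conditionally on $\mathcal F_{t_1}$. Sum over $i$ and take $\lambda$ to be a large multiple of $\ell$, which absorbs the last term. With the energy estimate $\|z(t')\|_G\le C\|z(t)\|_G$ for $t\le t'$, we get
\begin{equation}\label{open}
\|z(t_2)\|_G^2\le e^{C_0/\ell}\|z\|^2_{(t_1,t_2)\times B}.
\end{equation}

\begin{proof}[Proof of Proposition \ref{obs}]
\emph{Step 1: choice of a cube.} Take $P=C_*+4n+1$ and the corresponding $\eta$. By the Lebesgue density theorem for parabolic cylinders, there are $r_*>0$ and a compact set $E_*\subset E$ of positive measure such that $|Q_r(p)\setminus E|\le\eta r^{N+2}$ for $p\in E_*$ and $r\le r_*$.

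A time slice of $E_*$ with positive measure fills more than $3/4$ of arbitrarily small rational cubes. So there are a cube $\mathsf Q$, with center $\bar x$ and arbitrarily small side $R$, and a set $\mathcal T$ of times with $|\mathcal T|>0$, whose slices all fill more than $3/4$ of $\mathsf Q$. Let $t_0\in\mathcal T$ be a density point of $\mathcal T$, and put $B^*=B_{K_*R}(\bar x)$.

If $R\le R_0$ is small, then $B^*\Subset G$. Moreover, for $t$ near $t_0$, the closeness assumption holds on $\{t\}\times B^*$ with $2\eps_0$, and in case (ii) this set lies in $\D$.

\emph{Step 2: an estimate on short intervals.} Let $I=[t_1,t_2]$ be an interval of small length $\ell$ near $t_0$. Let $A\ge4$ and $\tau=\ell/A$. Assume that
\begin{equation}\label{fill}
\mathcal T\text{ fills more than $2/3$ of every subinterval of $I$ of length $\tau$.}
\end{equation}
Put $O=\|z_1\|^2_{\D\cap(I\times G)}$ and $S=\|z(t_1)\|_G^2$, so that $O\le CS$.

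In case (i), let $\tilde z=z$. In case (ii), let $\hat z$ solve equations $2,\dots,n$ of \eqref{adj} on $I\times B^*$, with the given $z_1$ as a source and with zero initial and Dirichlet data. Then $\sup_I\|\hat z(t)\|^2_{B^*}\le CO$, and we let $\tilde z=(z_2,\dots,z_n)-\hat z$. In both cases $\tilde z$ solves a system \eqref{loc} with close principal parts.

Let $\bar t\in[t_1+\ell/2,t_2]$ and $\lambda=R^2/\tau$. We claim that
\begin{equation}\label{local}
\|\tilde z(\bar t)\|^2_{B_R(\bar x)}\le e^{C\lambda}O+Ce^{-c_*\lambda}S .
\end{equation}
This is immediate if \eqref{ratio} fails for $\tilde z$. Otherwise take $r=e^{-(C_*+2)\lambda}$. By \eqref{fill}, $E_*$ fills half of $[\bar t-\tau,\bar t]\times\mathsf Q$, so \eqref{low} holds at some $p\in E_*$. Apply Lemma \ref{decay} on $Q_{\sqrt\tau}(p)$. Together with the bound on $\hat z$, it gives
\[
\|\tilde z(\bar t)\|^2_{B_R(\bar x)}\le Ce^{C_*\lambda}\big(r\tau^{-P/2}S+r^{-P}O\big).
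\]
This implies \eqref{local} for small $\ell$.

Integrate \eqref{local} and apply \eqref{open} on the second half of $I$. In case (ii), the contributions of $z_1$ and $\hat z$ are bounded by $CO$. Since $\lambda=AR^2/\ell$, we can fix $A$, and then $A'$, so that
\begin{equation}\label{step}
\|z(t_2)\|_G^2\le e^{A'/\ell}\|z_1\|^2_{\D\cap(I\times G)}+e^{-1/\ell}\|z(t_1)\|_G^2 .
\end{equation}

\emph{Step 3: summation.} Let $q=A'/(A'+1)$, $s_k=t_0+q^k$, $I_k=[s_{k+1},s_k]$ and $\ell_k=|I_k|$. Since $t_0$ is a density point, $I_k$ satisfies \eqref{fill} for all large $k$, say $k\ge k_0$. Then \eqref{step} becomes
\[
e^{-A'/\ell_k}\|z(s_k)\|_G^2-e^{-A'/\ell_{k+1}}\|z(s_{k+1})\|_G^2\le\|z_1\|^2_{\D\cap(I_k\times G)} .
\]
Sum over $k\ge k_0$ and use $\|z(T)\|_G\le C\|z(s_{k_0})\|_G$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
By Proposition \ref{obs}, the map $\chi_\D z_1\mapsto\E\int_Gy^T\cdot z(T)\,dx$ is a linear functional of norm at most $C\|y^T\|_G$ on a subspace of $L^2_{\mathcal F}(0,T;L^2(G))$. Let $u$ represent it. By \eqref{dual}, $y(0)$ is orthogonal to every $z^0$.
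\end{proof}

\section{Distant principal parts: Proof of Theorem \ref{counter}}\label{s4}
The notation of this section is independent of the previous ones. We use variables $(x,y)\in\R^2\times\mathbb T$, where $\mathbb T=\R/2\pi\mathbb Z$, and we put $D=\{|x|\le2\}$. For $k=1,\dots,4$, let $e_k$ be the unit vector at angle $k\pi/4$. With a large constant $\rho$, set
\[
\beta_k=e_k\otimes e_k+\rho^{-1}e_k^\perp\otimes e_k^\perp,\qquad P_k=\nabla_x\cdot(\beta_k\nabla_x)+\partial_y^2,\qquad X_k(p)=\frac{\beta_kp}{|\beta_kp|}.
\]
We first build a function $\Phi(x)$ that equals $-\infty$ on a set of positive measure. We then build a solution of size roughly $e^\Phi$.

\subsection{A refinement lemma}
A function $\Phi$ is \emph{$\kappa$-supported} at $x$ if there are an index $k$, a vector $p$ and a symmetric matrix $A$ such that
\begin{gather*}
|p|\ge1/\kappa,\qquad|A|\le\kappa,\qquad AX_k(p)\cdot X_k(p)\ge1/\kappa,\\
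\Phi(x+v)\ge\Phi(x)+p\cdot v+\tfrac12Av\cdot v\qquad(|v|\le1/\kappa).
\end{gather*}
A maximum of functions is $\kappa$-supported at $x$ if one of the functions attaining it at $x$ is.

A \emph{patch} of $\Phi$ is a closed square $S$ of side $s$ with the following properties. Its edges are parallel to $e_k$ and $e_{k+2}$, where $k=1$ or $2$. On $S$, the function $\Phi$ is a quadratic polynomial with Hessian $\mu I$, $\mu>0$. Its gradient $p$ at the center satisfies
\[
|p|\ge10\mu s,\qquad|p\cdot e_k|\ge|p|/3,\qquad|p\cdot e_{k+2}|\ge|p|/3 .
\]
The \emph{amplitude} of $S$ is $H_S=\mu s^2$. We \emph{normalize} a patch by translating and dilating $x$, dividing $\Phi$ by $H_S$ and subtracting a constant. Then $S$ is a unit square centered at $0$, and the polynomial is $\Phi_0=p\cdot x+|x|^2/2$ with $|p|\ge10$.

The next lemma replaces almost all of a patch by smaller patches whose amplitudes are larger on average. The point is that $\rho$ does not depend on the area that is lost.

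\begin{lm}\label{refine}
Let $\theta=1/3500$. There is $\rho$ such that the following holds for every normalized patch $S$ and every $0<\eta\le1/\rho$, with $\bar\kappa=\eta^{-2000}$. There are a function $\Psi\le0$ vanishing outside $S$ and finitely many patches $S'$ of $\Phi_0+\Psi$ such that:
\begin{enumerate}
\item[(a)] $\Psi$ is $\bar\kappa$-Lipschitz, and $\Phi_0+\Psi$ is $\bar\kappa$-supported at every point of $D$;
\item[(b)] the concentric squares $(1-\eta)^{-1}S'$ are patches, lie in $S$ and have disjoint interiors;
\item[(c)] each $S'$ has side at least $1/\bar\kappa$ and Hessian at most $\bar\kappa$, and $\Psi\le-H_{S'}$ on $S'$;
\item[(d)] $\sum|S'|\ge1-3\eta$ and $\sum|S'|H_{S'}^{-\theta}\le1/10$.
\end{enumerate}
\end{lm}
\begin{proof}
Let $\psi_\epsilon$ be a $C^1$ function with values in $[0,1]$, made of a fixed number of quadratic pieces, equal to $1$ for $|t|\le\frac12-\epsilon$ and to $0$ for $|t|\ge\frac12$. We may take $|\psi_\epsilon'|\le2/\epsilon$ and $|\psi_\epsilon''|\le4/\epsilon^2$.

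Let $R=\{|v_1|\le\ell/2,\ |v_2|\le w/2\}$ be a rectangle, in orthonormal coordinates $v$. Let $q$ be a quadratic polynomial with $-h<q<0$ on $2R$. On $2R$ define
\begin{equation}\label{dig}
\Psi_R=\max\big\{q,\ -h\psi_\epsilon(v_1/\ell),\ -h\psi_\epsilon(v_2/w)\big\}.
\end{equation}
Then $\Psi_R\le0$, $\Psi_R=q$ on $(1-2\epsilon)R$, and $\Psi_R=0$ on $2R\setminus R$. We extend it by zero.

We obtain $\Psi$ by adding such functions in finitely many rounds, selecting patches as we go. By a conic we mean the zero set of a nonzero polynomial of degree at most two. We say that the construction is in \emph{state $\kappa$} if:
\begin{itemize}
\item $\Psi$ is $\kappa$-Lipschitz, and $\Phi=\Phi_0+\Psi$ is $\kappa$-supported on $D$;
\item there is a union $\Gamma$ of at most $\kappa$ conics, containing the edges of $S$ and of the selected patches, outside which $\Phi$ is locally a quadratic polynomial with $|D^2\Phi|\le\kappa$;
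\item the selected patches have disjoint interiors and cover $S$ up to an area $\kappa^{-1/50}$.
\end{itemize}

\emph{Step 1: one large patch.} Fix $K$ with $(K/2)^{-\theta}\le1/20$. Let $\epsilon$ be small in terms of $K$, and put $\rho=\epsilon^{-3}$. Use \eqref{dig} with $R=S$, $h=40K$ and
\[
q=\tfrac12(K-1)|x|^2+10K\,\frac p{|p|}\cdot x-20K .
\]
On $2S$ we have $-35K\le q\le-4K$. The function $\Phi_0+q$ has Hessian $KI$, and its gradient at the center is $p+10Kp/|p|$. So it is $\rho$-supported on $2S$, and $(1-2\epsilon)S$ is a patch of amplitude $K(1-2\epsilon)^2$. We select this patch.

Let $p'$ be the gradient of $\Phi_0-h\psi_\epsilon(v_1)$ at a point of $2S$. Then $|p_2'|\ge|p|/5$ and $|p_1'|\le2|p|+2h/\epsilon$. Choose $k$ so that $e_k$ is parallel to the $v_2$-axis. The first component of $X=X_k(p')$ is then $O(h/(\epsilon\rho))$. The Hessian is everywhere bounded below by $A=\operatorname{diag}(1-4h\epsilon^{-2},1)$, and
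\[
AX\cdot X\ge1-Ch^3\epsilon^{-4}\rho^{-2}\ge1/2 .
\]
The third function in \eqref{dig} is treated in the same way, with the perpendicular $e_k$. The uncovered area is at most $4\epsilon$. We are thus in state $\kappa_0=\rho$.

\emph{Step 2: from state $\kappa\ge\rho$ to state $\kappa^{40}$.} In this step $C$ is an absolute constant. Take a square grid of mesh $\kappa^{-10}$. A conic meets $O(\kappa^{10})$ of the grid squares that meet $S$. So those that meet $\Gamma$ have total area $O(\kappa^{-9})$.

Consider any other grid square contained in the uncovered part of $S$. On it, $\Phi$ is a polynomial with Hessian $A$. Let $p$ now be its gradient at the center. By the support property, $|p|\ge1/\kappa$, and for some $k$ the vector $X=X_k(p)$ satisfies
\[
\mu:=AX\cdot X\in[1/\kappa,\kappa].
\]
Fill the grid square, up to a proportion $C/\kappa$, with rectangles $R$ of length $\ell=\kappa^{-11}$ in the direction $X$ and of width $w=\kappa^{-16}$. Keep them at distance at least $\kappa^{-17}$ from each other and from the edges of the square. For each $R$, add \eqref{dig} with $\epsilon$ replaced by $1/\kappa$, with $h=6\kappa\ell w$, and with
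\[
q=\tfrac12(\mu I-A)v\cdot v-h/2 .
\]
This polynomial has no $v_1^2$ term, so $-5\kappa\ell w\le q\le-\kappa\ell w$ on $2R$.

Near $R$, the new $\Phi$ is a maximum of three functions. Their gradients $p'$ satisfy $|p'-p|\le C\kappa^{-9}$. Hence $X'=X_k(p')$ satisfies
\[
|X'-X|\le2\rho|p'-p|/|p|\le C\kappa^{-7}.
\]
Their Hessians are bounded below, respectively, by
\[
\mu I,\qquad A-24\kappa^{-2}X\otimes X,\qquad A-24\kappa^8X^\perp\otimes X^\perp .
\]
Each of these three forms takes at $X'$ a value at least $\mu-C\kappa^{-2}\ge1/(2\kappa)$. A ball of radius $\kappa^{-40}$ meets at most one rectangle, and $\Phi$ is unchanged on it if it meets none. So the new $\Phi$ is $\kappa^{40}$-supported on $D$.

Since $\sin(\pi/8)>1/3$, one of the frames $(e_1,e_3)$, $(e_2,e_4)$ satisfies the angle condition of a patch for all these $p'$. Fill each $(1-2/\kappa)R$, up to a proportion $C/\kappa$, with squares of side $\kappa^{-17}$ in that frame, and select them. They are patches with Hessian $\mu I$ and amplitude in $[\kappa^{-35},\kappa^{-33}]$. On them $\Psi\le-\kappa\ell w=-\kappa^{-26}$.

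We have added $O(\kappa^{34})$ conics, and the uncovered area is now at most $C/\kappa\le(\kappa^{40})^{-1/50}$. This is state $\kappa^{40}$.

\emph{Step 3.} Iterate with $\kappa_{m+1}=\kappa_m^{40}$, and stop at the first $m$ with $\kappa_m^{-1/50}\le\eta$. Then $\kappa_m\le\bar\kappa$. Shrink each selected patch by the factor $1-\eta$. This gives (a)--(c) and the first part of (d). The patches added in state $\kappa_m$ have total area at most $\kappa_m^{-1/50}$. Hence, for large $\rho$,
\[
\sum|S'|H_{S'}^{-\theta}\le(K/2)^{-\theta}+2\sum_{m\ge0}\kappa_m^{35\theta-1/50}\le\frac1{20}+2\sum_{m\ge0}\kappa_m^{-1/100}\le\frac1{10}.\qedhere
\]
\end{proof}

\subsection{The envelope}
Fix this $\rho$ and put $\gamma=2^{1/\theta}$. Let $j_0$ be a large integer. The constants $C$ below do not depend on $j_0$.

Generation $j_0$ consists of one unit square, with $\Phi_{j_0}=\gamma^{j_0}\Phi_0$. Given generation $j$, normalize each of its patches and apply Lemma \ref{refine} with $\eta=j^{-2}$. This defines $\Phi_{j+1}\le\Phi_j$. Generation $j+1$ consists of those new patches whose amplitude is at least $\gamma^{j+1}$. Let $F_j$ be the union of the patches of generation $j$, and put $F=\bigcap F_j$.

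By (d), the patches created for generation $j$ satisfy $\sum|S|H_S^{-\theta}\le2^{-j_0}10^{j_0-j}$. So those that are rejected have area at most $5^{j_0-j}$. Consequently $F$ is compact and
\[
|F|\ge1-\sum_{j>j_0}5^{j_0-j}-3\sum_{j\ge j_0}j^{-2}\ge\tfrac12 .
\]
The \emph{level} of a point $x\notin F$ is the largest $j$ with $x\in F_j$, or $j_0$ if there is none. Put $\Phi=\lim\Phi_j$. At points of level $j$ we have $\Phi=\Phi_{j+1}$, and (c) gives
\begin{equation}\label{deep}
\Phi\le\Phi_{j_0}-\gamma^j\qquad\text{at points of level }j>j_0 .
\end{equation}

At level $j$ we write $a\lesssim b$ for $a\le e^{Cj^{3/2}}b$, and we put $\eps=e^{-j^2}$. Thus $a\lesssim\eps^c$ with a fixed $c>0$ implies that $a$ is small if $j_0$ is large. The values of $\eps$ at neighboring levels differ by factors $\lesssim1$.

By (a)--(c), each generation costs only a power of $j$. Hence the following are $\lesssim1$: the inverse sides of the patches of generations up to $j+2$, the Lipschitz constant of $\Phi_{j+2}$ near $D$, and the inverse distance from $F_{j+1}$ to $\R^2\setminus F_j$.

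We need the support property for the final function $\Phi$. \emph{For each $x_0\in D$ of level $j$, there is a patch of generation $j$ or $j+1$ in whose normalization $\Phi$ is $j^C$-supported at $x_0$. The supporting ball meets only the levels $j-1$, $j$, $j+1$.}

To see this, let $S$ be the patch of generation $j$ containing $x_0$, or the initial square if $j=j_0$. By (b), each patch is surrounded by a collar of relative width at least $j^{-2}/2$ that is never modified. Fix a large $C'$. If the distance from $x_0$ to the children of $S$, relative to $S$, exceeds $j^{-C'}$, use (a) for $S$ on a small enough ball. Otherwise $x_0$ lies in the inner half of the collar of a child $S'$. In that case use (a) for $S'$, whose own children are at relative distance at least $j^{-C}$ from $\partial S'$.

\begin{lm}\label{packet}
Let $C_0$ and $j_0$ be large, and put $r_j=e^{-C_0j^{3/2}}$. For each $x_0\in D$ of level $j$, there are an index $k$, a positive integer $\lambda\lesssim1$ and a function $0\le V\in C_c^\infty(\R^2)$, supported in the levels $j-1,j,j+1$, such that for every $\omega\in\R$
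\[
V\ge ce^\Phi\ \text{ on }B_{r_j}(x_0),\qquad V+|\nabla V|+|D^2V|\lesssim e^\Phi,\qquad\big|P_k\big(V\cos(\lambda y+\omega)\big)\big|\lesssim\eps^4e^\Phi .
\]
Here $c>0$ is absolute. On $B_{r_j}(x_0)$, the level and $\Phi$ differ by at most $1$ from their values at $x_0$.
\end{lm}
\begin{proof}
Let $s$ and $H\ge\gamma^j$ be the side and the amplitude of the patch just found, and let $k$ be given by the support property. Use $v=\beta_k^{-1/2}(x-x_0)/s$, so that $P_k=s^{-2}\Delta_v+\partial_y^2$. In these coordinates, the direction $X_k(p)$ is that of the supporting gradient. After a rotation this gradient is $(\bar p,0)$. For some $\kappa=j^C$ we then have $\bar p\ge1/\kappa$ and, by Young's inequality,
\[
\Phi(x)-\Phi(x_0)\ge H\Big(\bar pv_1+\frac{|v|^2}{4\kappa}-2\kappa^3v_2^2\Big)\qquad(|v|\le1/\kappa).
\]
Put $\ell=1/(6\kappa^4)$ and $v_*=(\ell,0)$. For $|v|\le\ell/2$ we have $\ell-|v-v_*|\le v_1-v_2^2/(3\ell)$. Hence
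\begin{equation}\label{under}
H\bar p\,(\ell-|v-v_*|)\le\Phi(x)-\Phi(x_0)-H|v|^2/(4\kappa).
\end{equation}
Let $\lambda=\lceil H\bar p/s\rceil$. The Lipschitz bound on $\Phi$ gives $\lambda\lesssim1$. Also $|\lambda s-H\bar p|\le1$ and $\lambda s\ell\ge2$. Let $\chi\in C_c^\infty(B_{1/2})$ be nonnegative and equal to $1$ on $B_{1/4}$. With the modified Bessel function $K_0$, set
\[
V=e^{\Phi(x_0)}\chi(v/\ell)\,\frac{K_0(\lambda s|v-v_*|)}{K_0(\lambda s\ell)} .
\]
For $t\ge1$, the quantities $K_0(t)$, $|K_0'(t)|$ and $K_0''(t)$ are comparable to $t^{-1/2}e^{-t}$. By \eqref{under}, $V$ and its first two derivatives are therefore $\lesssim e^{\Phi-H|v|^2/(4\kappa)}$.

For $|v|<\ell/4$, the function $V\cos(\lambda y+\omega)$ is annihilated by $P_k$. For $|v|\ge\ell/4$, we have $H|v|^2/(4\kappa)\ge\gamma^jj^{-C}\ge4j^2$. This proves the two upper bounds. Finally, $V(x_0)=e^{\Phi(x_0)}$, and both $\log V$ and $\Phi$ have Lipschitz constants $\lesssim1$ on $\{|v|<\ell/4\}$. The remaining assertions follow for large $C_0$.
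\end{proof}

\subsection{The solution}
Put $P_0=P_1$.
\begin{prop}\label{elliptic}
There is a $C^1$ function $w=(w_0,\dots,w_4)$ on $\{|x|<2\}\times\mathbb T$ such that $w=0$ on $F\times\mathbb T$, $w_0>0$ elsewhere, each distribution $P_iw_i$ is a bounded function, and almost everywhere
\begin{equation}\label{ineq}
|P_iw_i|\le|w_{i+1}|\quad(0\le i\le3),\qquad|P_4w_4|\le|w| .
\end{equation}
\end{prop}
\begin{proof}
\emph{Step 1: superposition.} Among the points of $D$ of level $j$, choose a maximal $r_j$-separated set. It has $\lesssim1$ elements. Index all chosen points by $\nu$, with the data $k_\nu,\lambda_\nu,V_\nu,\eps_\nu$ of Lemma \ref{packet}. Let $\omega_\nu$ be independent uniform phases. Define
\[
U_0=\sum_\nu\eps_\nu^5V_\nu,\qquad U_i=\sum_\nu c_{i\nu}V_\nu\cos(\lambda_\nu y+\omega_\nu)\quad(1\le i\le4),
\]
where $c_{i\nu}=1$ if $k_\nu=i$, and $c_{i\nu}=\eps_\nu^{5-i}$ otherwise. By \eqref{deep}, these series converge in $C^2$. They vanish with their first two derivatives on $F\times\mathbb T$. On $(D\setminus F)\times\mathbb T$ we have
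\[
U_0\ge c\eps^5e^\Phi,\qquad|P_iU_i|\lesssim\eps^{5-i}e^\Phi\quad(0\le i\le4).
\]
Put $b_i=4^{i-5}$, and define the following subsets of $(D\setminus F)\times\mathbb T$:
\[
Z_i=\{|U_{i+1}|\le\eps^{4-i+b_i}e^\Phi\}\quad(0\le i\le3),\qquad Z_4=\{|U|\le\eps^{b_4}e^\Phi\}.
\]
At each point, some $V_\nu$ of the same level is at least $ce^\Phi$. Condition on all other phases, and use $\mathbb P(|a+\cos\omega|\le t)\le C\sqrt t$ for $a\in\R$. For $Z_4$, apply this to the component $U_{k_\nu}$. The point then belongs to $Z_i$ with probability at most $C\eps^{b_i/2}$. By Markov's inequality and a union bound with weights $2^{-j}$, we can fix the phases so that, for all $i$ and $j$,
\begin{equation}\label{small}
|Z_i\cap\{\text{level }j\}|\lesssim\eps^{b_i/2}.
\end{equation}

\emph{Step 2: removing the error on $Z_i$.} Write $\xi=(x,y)$, and let $r(\xi)=r_j$ at level $j$. Let $\Gamma_i$ be the homogeneous fundamental solution of $P_i$ in $\R^3$, and let $\chi\in C_c^\infty(B_1)$ equal $1$ near $0$. For $g$ vanishing outside $Z_i$, put
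\[
\mathcal Kg(\xi)=\int\Gamma_i(\xi-\xi')\,\chi\Big(\frac{\xi-\xi'}{r(\xi')}\Big)g(\xi')\,d\xi' .
\]
Then $P_i\mathcal Kg=g+\mathcal Rg$, where the kernel of $\mathcal R$ is bounded by $Cr(\xi')^{-3}$. Both kernels vanish unless $|\xi-\xi'|<r(\xi')$. So they connect only neighboring levels, and only values of $\Phi$ that differ by at most $1$.

Suppose $|g|\le\eps^{5-i}e^\Phi$. By \eqref{small} and the bound $\int_Z|\xi-\xi'|^{-1}d\xi'\le C|Z|^{2/3}$,
\[
|\mathcal Rg|\lesssim\eps^{5-i+b_i/2}e^\Phi,\qquad|\mathcal Kg|\lesssim\eps^{5-i+b_i/3}e^\Phi .
\]
For large $j_0$, the operator $\chi_{Z_i}\mathcal R$ is thus a contraction in the supremum norm with weight $e^{Cj^{3/2}}\eps^{5-i}e^\Phi$. Solve $g_i+\chi_{Z_i}\mathcal Rg_i=-\chi_{Z_i}P_iU_i$, and put $w_i=U_i+\mathcal Kg_i$. Then
\[
P_iw_i=0\ \text{ on }Z_i,\qquad|P_iw_i|\lesssim\eps^{5-i}e^\Phi,\qquad|w_i-U_i|\lesssim\eps^{5-i+b_i/3}e^\Phi .
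\]
By \eqref{deep}, the sums over the levels converge uniformly. So the formula for $P_iw_i$ holds in distributions across $F\times\mathbb T$, where $w_i$ and $P_iw_i$ vanish. Elliptic regularity gives $w\in C^1$.

Let $i\le3$. Since $b_{i+1}/3>b_i$ and $b_i<1$, outside $Z_i$ we have
\[
|w_{i+1}|\ge\tfrac12\eps^{4-i+b_i}e^\Phi\ge|P_iw_i| .
\]
Outside $Z_4$ we have $|w|\ge\frac12\eps^{1/4}e^\Phi\ge|P_4w_4|$. This proves \eqref{ineq}. Finally, $w_0\ge\frac c2\eps^5e^\Phi$ outside $F\times\mathbb T$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{counter}]
The set $F$ lies in $\{|x|<1\}$. In the region $1\le|x|\le3/2$, cut $w_1,\dots,w_4$ off to zero. In the same region, join $w_0$ by a convex combination to the positive first Dirichlet eigenfunction of $P_0$ on $D\times\mathbb T$. There $w_0$ is bounded below and all $P_iw_i$ are bounded. Hence $|P_iw_i|\le Cw_0$ for $|x|\ge1$.

Now put $z=(0,w_0,\dots,w_4)$ and $(L_1,\dots,L_6)=(P_0,P_0,P_1,\dots,P_4)$. Then $z\in H_0^1$, $z\ne0$, and by \eqref{ineq}
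\[
|L_iz_i|\le C\sum_{j\le i+1}|z_j|\qquad\text{a.e.}
\]
So $L_iz_i=\sum_{j\le i+1}a_{ji}z_j$ with bounded measurable $a_{ji}$. Since $z=0$ on $F\times\mathbb T$, we may set $a_{i,i-1}=1$ there.

The volume preserving map
\[
(x,y)\mapsto\big(\sqrt{2x_1+6}\,\cos y,\ \sqrt{2x_1+6}\,\sin y,\ x_2\big)
\]
carries the interior of $D\times\mathbb T$ onto a smooth solid torus $G\subset\R^3$. It turns the $L_i$ into elliptic operators in divergence form with smooth coefficients. Let $E_0$ be the image of $F\times\mathbb T$.

Then $z$ is a nonzero stationary solution of \eqref{adj} with $z_1\equiv0$. By \eqref{dual}, $\int_Gy(0)\cdot z=\E\int_Gy^T\cdot z$ for every control. For $y^T=z$, the state $y(0)$ therefore stays at distance at least $\|z\|_G$ from $0$.
\end{proof}

\section{Random couplings: Proof of Theorem \ref{random}}\label{s5}
Choose balls $B'\Subset B\Subset G\setminus\overline{G_0}$, and put $V=\chi_{B'}$. Let $\psi>0$ be the first Dirichlet eigenfunction of $-\Delta+V$, with eigenvalue $\mu$. The function $\Delta\psi=(V-\mu)\psi$ jumps across $\partial B'$, so it is not in $H^1(B)$. By weak compactness, $\|\nabla\Delta e^{t\Delta}\psi\|_B\to\infty$ as $t\to0$. Choose $T>t_1>t_2>\dots\to0$ with
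\begin{equation}\label{blow}
\|\nabla\Delta e^{t_k\Delta}\psi\|_B^2\ge4^k .
\end{equation}
By \eqref{open} for the heat equation, there are $m_k\ge1$ such that $\|e^{t_k\Delta}\phi\|_G\le m_k\|e^{t\Delta}\phi\|_\D$ for all $\phi\in L^2(G)$.

Let $\Xi_k$ be an event of probability $2^{-k-1}$ determined by $W(t_k)-W(t_{k+1})$. The events $A_k=\Xi_k\setminus\bigcup_{j>k}\Xi_j$ are disjoint, belong to $\mathcal F_{t_k}$, and satisfy $\mathbb P(A_k)\ge2^{-k-2}$. On $A_k\times(t_k,T)$ set
\[
a_{22}=V,\qquad a_{21}=\operatorname{sign}\sin(m_kt),
\]
with $\operatorname{sign}0=1$. For the second assertion of the theorem, take $a_{21}=1/m_k$ instead. Everywhere else set $a_{22}=0$ and $a_{21}=1$.

Take $z^0=(0,\phi)$. Until the coefficients switch, $z_2=e^{t\Delta}\phi$ and $z_1=-te^{t\Delta}\phi$. On $A_k$, for $t>t_k$,
\[
z_1(t)=-t_ke^{t\Delta}\phi-\int_{t_k}^ta_{21}(s)\,e^{(t-s)\Delta}e^{(s-t_k)(\Delta-V)}e^{t_k\Delta}\phi\,ds .
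\]
The factor multiplying $a_{21}(s)$ and its $s$-derivative are bounded in $L^2(G)$ by $\|e^{t_k\Delta}\phi\|_G$. Moreover, $a_{21}$ has a primitive of size $C/m_k$ on $(t_k,T)$. An integration by parts bounds the integral by $C\|e^{t\Delta}\phi\|_\D$. Hence
\[
\|z_1\|_\D\le C\|e^{t\Delta}\phi\|_\D .
\]
On $A_k$ we also have $\langle z_2(T),\psi\rangle=e^{-\mu(T-t_k)}\langle\phi,e^{t_k\Delta}\psi\rangle$.

Suppose that the system is null controllable. Then \eqref{dual} and the uniform boundedness principle give $\|z(T)\|_G\le C\|z_1\|_\D$. Therefore
\[
2^{-k}\,|\langle\phi,e^{t_k\Delta}\psi\rangle|^2\le C\|e^{t\Delta}\phi\|^2_\D\qquad\text{for all }k\text{ and }\phi .
\]
Take $\phi=\partial_l\Delta\zeta$ with $\zeta\in C_c^\infty(B)$. The spatial derivatives of the Dirichlet heat kernel are bounded on $(0,T)\times G_0\times B$, so the right side is at most $C\|\zeta\|_B^2$. This gives $\|\nabla\Delta e^{t_k\Delta}\psi\|_B^2\le C2^k$, which contradicts \eqref{blow}. \qed

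\section{Conclusion}
A cascade of backward stochastic parabolic equations satisfying (H) is null controllable if its principal parts are close on $E$. With an open control set, closeness is not needed for two equations, but it cannot be dropped for six. The conditions \eqref{ab} proposed in \cite{BEM} are sufficient for deterministic couplings when $L_2,\dots,L_n$ are close, and they are insufficient for random couplings.

Two questions are not settled here. Theorem \ref{counter} uses anisotropic operators, so it does not decide the case $L_i=d_i\Delta$ with widely different $d_i$. Its couplings need not be nonzero on a whole open cylinder, so it also does not decide \eqref{ab} for deterministic couplings when $n\ge3$ and the principal parts are far apart.

\end{document}
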